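\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cM}{\mathcal M}
\newcommand{\Ent}{\mathsf H}
\newcommand{\E}{\mathbb E}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\bx}{\mathbf x}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\s}{\sigma}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Local ground states of the binary spin glass on the Bethe lattice of large even connectivity: the complexity drops at flips of order $\ln N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the configurations of the $\pm J$ spin glass on a random $d$-regular graph with $N$ spins whose energy cannot be lowered by flipping $k$ spins or fewer. For every sufficiently large even $d$ we compute the quenched complexity exactly in the limit $k\to\infty$, and we prove that it keeps this value up to $k=c_d\ln N$. For $k$ between $6\ln N$ and a small fraction of $N$ it is still positive, but it is smaller by about $1.01/\sqrt d$. Thus the number of local ground states depends on how $k$ grows with $N$. Almost all the states of the first regime can relax across an energy barrier of at most $4$, although exponentially many valleys with extensive barriers exist. For Gaussian couplings and every $d\ge3$, we prove that the number of states averaged over the couplings has no such drop.
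\end{abstract}

\maketitle

\section{Introduction}

The cavity theory of diluted spin glasses describes an energy landscape with exponentially many states. At zero temperature these states are defined by a stability condition. A configuration is $k$-stable if no flip of at most $k$ spins lowers its energy. Biroli and Monasson \cite{BM} argued that the zero temperature limit of the pure states is given by the $k$-stable configurations, with $k\to\infty$ after $N\to\infty$. M\'ezard and Parisi \cite{MP} built their zero temperature cavity method on local ground states, which are $f(N)$-stable for some diverging function $f$. They left the choice of $f$ open, and took the existence of a suitable $f$ as a hypothesis. Pagnani, Parisi and Rati\'eville \cite{PPR} counted the $1$-stable configurations on the Bethe lattice, and ended by asking how the local ground states are related to the limit $k\to\infty$.

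Most of what is known concerns $k=1$. In the Sherrington-Kirkpatrick (SK) model the annealed complexity is $0.1992$ \cite{SK}, a value proved in \cite{ADLO} and extended to other models in \cite{MW}. Random graphs were treated by annealed, replica and cavity computations in \cite{graphs,PPR,BAKZ}. Gapped states, whose local fields are large, were studied by the second moment method in \cite{DGZ,MSS}, following \cite{GL}. These works concern dense graphs or the limit of large degree, and they use numerical checks. We know of no rigorous computation of the limit $k\to\infty$ on a random regular graph.

In this paper we answer the question of \cite{PPR} for the total number of states of the binary spin glass, when the connectivity $d$ is fixed, large and even. The answer is that there is no single notion of local ground state. All the functions with $1\ll f(N)\le c_d\ln N$ give the same quenched complexity, which we compute exactly. All the functions with $6\ln N\le f(N)\le\delta_dN$ give a strictly smaller one, which we determine up to $O(\ln^2d/d)$. In both regimes the hypothesis of \cite{MP} holds: there are exponentially many states. However, almost all the states of the first regime have a barrier of at most $4$. If a pure state must be protected by a diverging barrier, the limit $k\to\infty$ therefore overcounts the pure states exponentially. For Gaussian couplings we prove that the two regimes agree, at every connectivity, for the number of states averaged over the couplings.

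The mechanism is simple. Flipping a tree of spins with local field $2$, joined by satisfied bonds, costs an energy $4$ whatever its size. Such spins do not spoil the stability against finite flips, and entropy favors them so much that they percolate. A flipped domain can then grow at no further cost until it closes two loops, and the energy goes down. This takes of order $\ln N$ spins.

Several ideas come from earlier work. Solutions of the zero temperature cavity equations are known to be optimal over trees and single loops \cite{WF}, and they have been counted by the second moment method in other models \cite{DSS}. Combining a weak second moment bound with concentration goes back to \cite{Frieze}, and gapped states were used to produce bottlenecks in \cite{Sellke}. Closest to our mechanism is a heuristic remark of Parisi and Rizzo \cite{PR}. They observed that when the cavity fields of modulus at most one percolate, a zero temperature solution might have no counterpart at low temperature.

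The paper is organized as follows. Section \ref{system} contains the definitions and the results. In section \ref{cavity} we relate stability to the cavity equations and set up the counting. In section \ref{threshold} we solve a simpler model, in which the local fields are bounded below. Sections \ref{short} and \ref{long} treat the binary spin glass below and above the scale $\ln N$, and section \ref{gauss} treats Gaussian couplings.

\section{The system under study}
\label{system}

\subsection{Definitions}

The Bethe lattice is a uniformly random $d$-regular graph $G$ on $N$ vertices, with $d\geq3$. The Hamiltonian is
\begin{equation}
\cH(\s)=-\sum_{\{v,w\}}s_{vw},\qquad s_{vw}=J_{vw}\s_v\s_w ,
\end{equation}
where the sum runs over the edges. Except in Theorem \ref{T3} and section \ref{gauss}, the couplings are independent uniform signs. An edge is satisfied if $s_e=1$. The local field of $v$, in the direction of its spin, is $h_v=\sum_{e\ni v}s_e$. Flipping a set $A$ changes the energy by $2W(A)$, where
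\begin{equation}
\label{W}
W(A)=\sum_{e\in\partial A}s_e=\sum_{v\in A}h_v-2\sum_{e\subset A}s_e .
\end{equation}
We call $\cN_k$ the number of $k$-stable configurations, those with $W(A)\ge0$ whenever $|A|\le k$.

The {\em barrier} of $\s$ is the least $b\ge0$ such that single flips lead from $\s$ to a strictly lower energy without ever exceeding $\cH(\s)+b$. It is infinite for a ground state. We call $\cM_b$ the number of configurations whose barrier is larger than $b$.

We always let $N\to\infty$ at fixed $d$, and `w.h.p.' means with probability tending to one. The positive constants $C,c$ are absolute, while $C_d,c_d$ may depend on $d$. A term $o_d(1)$ tends to zero as $d\to\infty$, and a {\em negligible} term does so faster than any power of $d$. We write $\Ent$ for the entropy, $\Ent(\rho)$ for the binary entropy, and $D$ for the relative entropy.

\subsection{Results}

Let $P_\theta$ be the law of $d$ independent signs of mean $\theta$, and let $h$ be their sum. For $t\in\{0,2,3\}$ put
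\begin{equation}
\psi_t(\theta)=\ln2-\frac d2\ln(1+\theta^2)+\ln P_\theta(h\ge t),\qquad S_t=\max_{|\theta|\le1}\psi_t(\theta).
\end{equation}
Let $\Phi$ be the standard normal distribution function. The function $\psi(x)=\ln2-x^2/2+\ln\Phi(x)$ is maximal at $m=0.506\ldots$, and we shall see that $S_t\to\psi(m)=0.1992\ldots$ as $d\to\infty$. For even $d$ define
\begin{multline}
\label{Sinf}
S_\infty=\max_{\substack{\alpha,\rho\ge0\\ \alpha+\rho\le1}}\ \inf_{r>0}\Big\{\Ent(\rho)+\rho\ln\binom d{d/2}+(1-\rho)\ln\sum_{j<d/2}\binom djr^j-d\alpha\ln r\\
+\frac d2\Big[(1-\alpha-\rho)\ln(1-\alpha-\rho)-\alpha\ln\alpha+(2\alpha+\rho)\ln\Big(\alpha+\frac\rho2\Big)\Big]\Big\}-\Big(\frac d2-1\Big)\ln2 .
\end{multline}

\begin{theorem}
\label{T1}
Let $d$ be even and sufficiently large. There is $c_d>0$ with the following property. For every $\eps>0$ there is $k_0$ such that w.h.p.
\[
\Big|\frac1N\ln\cN_k-S_\infty\Big|\le\eps\qquad\text{for all }k_0\le k\le c_d\ln N .
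\]
Moreover $S_2\le S_\infty\le S_2+e^{-\sqrt d/5}$.
\end{theorem}

\begin{theorem}
\label{T2}
Let $d$ be sufficiently large, of either parity. There is $\delta_d>0$ such that for every $\eps>0$, w.h.p., the numbers
\[
\frac1N\ln\cN_k\quad(6\ln N\le k\le\delta_dN)\qquad\text{and}\qquad\frac1N\ln\cM_b\quad(4\le b\le\delta_dN)
\]
all lie between $S_3-\eps$ and $S_3+15\ln^2d/d+\eps$. The lower bound is achieved by configurations at mutual Hamming distance at least $\delta_dN$. If $d$ is odd, the same bounds hold for all $3\le k\le\delta_dN$.
\end{theorem}

\begin{corollary}
\label{cor}
Let $d$ be even and sufficiently large. The complexities of the two regimes differ by $(2m+o_d(1))/\sqrt d$. W.h.p., for every $k\le c_d\ln N$, all but a fraction $e^{-c_dN}$ of the $k$-stable configurations have a barrier of at most $4$, and are at distance at least $c_dN$ from every configuration with a larger barrier.
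\end{corollary}

\begin{theorem}
\label{T3}
Let the couplings be standard Gaussian and let $d\ge3$. For every $\eps>0$ there are $k$ and $\delta>0$ such that, w.h.p. over $G$,
\[
e^{-\eps N}\,\E_J\cN_k\le\E_J\cN_{\delta N}\le\E_J\cN_k .
\]
\end{theorem}

\subsection{Small subgraphs}

We generate $G$ by matching $dN$ half-edges uniformly at random. The result is a simple graph with probability bounded away from zero, so statements that hold w.h.p. carry over to $G$. All but $o(N)$ vertices have a tree as neighborhood of any fixed radius \cite{Wormald}. Let $e(A)$ be the number of edges inside $A$.

\begin{lemma}
\label{sparse}
W.h.p. every set $A$ of $n\le N/(ed)^2$ vertices has $e(A)\le n+C_d\,n/\ln(N/n)$.
\end{lemma}

\begin{proof}
The expected number of sets of $n$ vertices spanning at least $n+j$ edges is at most
\[
(eN/n)^n(edn/N)^{n+j}\le(e^2d)^n(n/N)^{j/2}.
\]
Let $j$ be the least integer larger than $4n\ln(e^2d)/\ln(N/n)$. The bound is then at most $(n/N)^{j/4}\le\min\{(n/N)^{1/4},(e^2d)^{-n}\}$, whose sum over $n$ tends to zero.
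\end{proof}

\section{The cavity equations}
\label{cavity}

\subsection{Stable configurations and messages}

In this subsection $d$ is even. If the message from $v$ to $w$ is measured in the direction of $\s_w$, the zero temperature cavity equations around a stable configuration take the form
\begin{equation}
\label{cav}
u_{v\to w}=\min\Big\{s_{vw},\sum_{w'\sim v,\ w'\ne w}u_{w'\to v}\Big\}.
\end{equation}
We encode messages equal to $\pm1$ by letters. The half-edge at $v$ of the edge $\{v,w\}$ carries the letter $+$, $-$, $\dn$ or $\up$ according as $(u_{w\to v},u_{v\to w})$ is $(1,1)$, $(-1,-1)$, $(-1,1)$ or $(1,-1)$. The {\em mirror} $\ell\mapsto\bar\ell$ exchanges $\up$ and $\dn$ and fixes the other letters. The sign $s(\ell)$ is $-1$ for the letter $-$, and $+1$ for the other three. An edge with $\up$ at $v$ and $\dn$ at $w$ is an {\em arrow} from $v$ to $w$.

A {\em labelling} gives a letter to every half-edge, with mirror letters on the two halves of each edge. It {\em fits} $\s$ if the sign of the letters is $s_e$ on every edge $e$. The {\em star} of a vertex is the list of its $d$ letters. Two kinds of stars are {\em admissible}:
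\begin{itemize}
\item a {\em rigid} star has no $\up$ and more than $d/2$ letters $+$;
\item a {\em free} star has no $+$ and exactly $d/2$ letters $\up$.
\end{itemize}
The total incoming message $g_v=\sum_wu_{w\to v}$ is at least $2$ at a rigid star and is $0$ at a free one. In both cases Eq.~(\ref{cav}) holds for all the outgoing messages.

\begin{lemma}
\label{cert}
(a) For every $\eta>0$ there is $k_0$ such that w.h.p. every $k_0$-stable configuration is fitted by a labelling with at most $\eta N$ inadmissible stars.

(b) On any $d$-regular multigraph, let a labelling with $K$ inadmissible stars fit $\s$. If $A_r$ is the set of rigid vertices of $A$, then $W(A)\ge2(|A_r|-e(A_r))-C_dK$.

(c) In the setting of (b), call a vertex $n$-exceptional if it ends a directed walk of $n$ arrows or lies within distance $n$ of an inadmissible star. The outgoing messages of any other vertex are given by a function of $\s$ and $n$ that does not depend on the labelling.
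\end{lemma}

\begin{proof}
Iterate Eq.~(\ref{cav}) from $u^0_{v\to w}=s_{vw}$. The messages $u^n$ are odd integers, and they do not increase with $n$.

(a) Fix $L$, take $k_0=d^{L+4}$, and let the ball of radius $L+3$ around $v$ be a tree. For $n\le L$, induction shows that $\sum_wu^n_{w\to v}$ is the minimum of $W(A)$ over the connected sets $A\ni v$ within distance $n$ of $v$. Likewise $s_{vw}+\sum_{w'\ne w}u^n_{w'\to v}$ is the minimum over those sets that avoid $w$. By stability both are nonnegative. The same holds at the neighbors of $v$, so all the messages entering or leaving $v$ equal $\pm1$ up to time $L$.

Each of these messages changes at most once. Hence there is $n<L$ such that, for all but $dN/L+o(N)$ vertices, the ball is a tree and the outgoing messages agree at times $n$ and $n+1$. At such a vertex, and at time $n$, the sum $g_v$ is even and nonnegative, and $u_{v\to w}=\min\{s_{vw},g_v-u_{w\to v}\}$. An unsatisfied edge thus carries the letter $-$. A satisfied edge with incoming message $-1$ carries $\dn$. A satisfied edge with incoming message $1$ carries $+$ if $g_v\ge2$, and $\up$ if $g_v=0$. The star is therefore admissible. Label the edges that touch no such vertex by their sign, and take $L>2d/\eta$.

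(b) A message never exceeds the sign of its edge, so
\[
W(A)\ge\sum_{v\in A,\ w\notin A}u_{w\to v}=\sum_{v\in A}g_v-\sum_{\{v,w\}\subset A}(u_{v\to w}+u_{w\to v}).
\]
Only the edges labelled $+$ give a positive term in the last sum, and their endpoints are rigid or inadmissible.

(c) Since $u\le u^0$ and the recursion is monotone, $u\le u^n$ on the messages leaving a vertex that is not $n$-exceptional. The reverse inequality follows by induction on $n$. Indeed each incoming message either equals the sign of its edge, or is an arrow from a vertex that is not $(n-1)$-exceptional.
\end{proof}

\subsection{Counting labellings}

The notions of labelling and star make sense for any finite alphabet with a mirror and a mirror-invariant sign. The {\em letter law} $p$ of a law $\pi$ on stars is the law of a uniformly chosen letter of the star. We call $\pi$ {\em symmetric} if $p(\ell)=p(\bar\ell)$ for all $\ell$. Put
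\begin{equation}
F(\pi)=\Ent(\pi)-\frac d2\Ent(p),\qquad\Sigma(\pi)=F(\pi)-\Big(\frac d2-1\Big)\ln2 .
\end{equation}
There are $e^{N\Ent(\pi)+O(\ln N)}$ ways to assign stars with a given empirical law $\pi$. The matching respects the mirror with probability $e^{-dN\Ent(p)/2+O(\ln N)}$, provided $\pi$ is symmetric and each letter with $\ell=\bar\ell$ occurs an even number of times. Otherwise this probability is zero. A labelling fits a given $\s$ with probability $2^{-dN/2}$. So the expected number of {\em fitting pairs} (configuration, labelling) with empirical law $\pi$ is $e^{N\Sigma(\pi)+O(\ln N)}$.

Markov's inequality and compactness give our upper bounds. If $\mathcal K$ is a closed set of laws and $\eps>0$, there is $\eta>0$ such that w.h.p.
\begin{equation}
\label{upper}
\#\{\text{fitting pairs with empirical law within $\eta$ of }\mathcal K\}\le\exp N\Big(\max_{\pi\in\mathcal K\ \rm symmetric}\Sigma(\pi)+\eps\Big).
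\end{equation}

For two replicas $\s,\s'$ put $\tau_v=\s_v\s'_v$. A {\em pair star} is a triple $(\tau,X,X')$ made of a sign and two stars. Its letters are the triples $(\tau,\ell,\ell')$, with mirror $(\tau s(\ell)s(\ell'),\bar\ell,\bar\ell')$. A {\em pair law of $\pi$} is a symmetric law $\nu$ on pair stars under which $X$ and $X'$ both have law $\pi$. One example is the law $\nu^*$ under which $\tau,X,X'$ are independent and $\tau$ is uniform. It satisfies $\Sigma(\nu^*)=2\Sigma(\pi)$.

\begin{lemma}
\label{lower}
Let $\pi$ be symmetric, and suppose that $F(\nu)\le F(\nu^*)$ for all its pair laws $\nu$. There are laws $\pi_N=\pi+O(1/N)$ such that w.h.p. one can change at most $N^{2/3}$ signed edges of $(G,J)$ and obtain a $d$-regular multigraph with at least $e^{N\Sigma(\pi)-o(N)}$ fitting pairs of empirical law $\pi_N$. The labellings may also be required to have any property whose conditional probability, given the stars, is at least $1/2$.
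\end{lemma}

\begin{proof}
Round $N\pi$ to integers, and use $O(1)$ arbitrary stars to restore the symmetry and the parities. This defines $\pi_N$. Let $Z$ count the fitting pairs with this law and with the required property. Then $\E Z=e^{N\Sigma(\pi)+O(\ln N)}$.

Two fitting pairs amount to one configuration and one labelling by pair letters. The empirical law of that labelling is within $O(1/N)$ of the polytope of pair laws of $\pi$, by Hoffman's bound for linear systems \cite{Hoffman}. So $\E Z^2\le N^{O(1)}(\E Z)^2$, and by the Paley-Zygmund inequality the event $Z\ge\E Z/2$ has probability at least $N^{-O(1)}$.

Let $Y$ be the number of signed edges one must change to reach this event. It varies by $O(1)$ when two edges are switched or a sign is changed. Exposing the signed edges one at a time, Azuma's inequality gives $P(|Y-\E Y|>y)\le2e^{-c_dy^2/N}$ \cite{Wormald}. Since $Y=0$ with probability at least $N^{-O(1)}$, we get $Y\le N^{2/3}$ w.h.p.
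\end{proof}

The changes in Lemma \ref{lower} alter every $W(A)$ and every $e(A)$ by at most $2N^{2/3}$.

\section{Local fields above a threshold: an exactly solvable case}
\label{threshold}

We first take the alphabet $\{+,-\}$, and we allow only the stars with $h\ge t$.

\subsection{One replica}

Let $\pi_{t,\theta}$ be $P_\theta$ conditioned on $h\ge t$. Given a law $\pi$ supported on $\{h\ge t\}$, define $\theta$ by $p(\pm)\propto(1\pm\theta)^2$. A direct computation gives
\begin{equation}
\label{one}
\Sigma(\pi)=\psi_t(\theta)-D(\pi\|\pi_{t,\theta}).
\end{equation}
For complex $\theta$, the Cauchy-Schwarz inequality bounds the polynomial $P_\theta(h\ge t)$ by $(1+|\theta|^2)^{d/2}$. The central limit theorem and Vitali's theorem then show that $\psi_t(x/\sqrt d)\to\psi(x)$ locally uniformly, with all derivatives. Moreover $\psi''\le-1$ and $\psi_t(\theta)\le\ln2-\frac d2\ln(1+\theta^2)$. So for large $d$ there is a unique maximizer $\theta_t=(m+o_d(1))/\sqrt d$, and
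\begin{equation}
\label{margin1}
S_t-\psi_t(\theta)\ge c\min\{1,d(\theta-\theta_t)^2\}.
\end{equation}
The equation $\psi_t'(\theta_t)=0$ says exactly that $\pi^0=\pi_{t,\theta_t}$ has letter law proportional to $(1\pm\theta_t)^2$. Hence $\Sigma(\pi^0)=S_t$.

\subsection{Two replicas}

Let $\nu^0$ be the product pair law of $\pi^0$, and let $p^0$ be its letter law.

\begin{proposition}
\label{base}
Let $t\in\{2,3\}$ and let $d$ be large. Every symmetric law $\nu$ on pair stars with $h,h'\ge t$, whose letter law we call $p$, satisfies
\[
F(\nu)\le F(\nu^0)-c\,|p-p^0|^2 .
\]
\end{proposition}

\begin{proof}
Write $a_\tau=(1+\tau q)/2$ for the law of $\tau$. By continuity we may assume $|q|<1$. Let $p_\tau(s,s')$ be the letter law given $\tau$. Put $\gamma_r(s,s')=(1+rss')/4$, and let $\mu_\tau$ be the probability law proportional to $(p_\tau\gamma_{\tau q})^{1/2}$. For a law $\mu$ on two signs define
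\[
U_d(\mu,r)=-\frac d2\ln\sum_{s,s'}\frac{\mu(s,s')^2}{\gamma_r(s,s')}+\ln\mu^{\otimes d}(h\ge t,\ h'\ge t).
\]
Gibbs' inequality bounds the entropy of $(X,X')$ given $\tau$ by
\[
\frac d2\Ent(p_\tau)-\frac d2\sum p_\tau\ln\gamma_{\tau q}+U_d(\mu_\tau,\tau q).
\]
By symmetry $\tau ss'$ has the same law as $\tau$, so the mean of $\ln\gamma_{\tau q}(s,s')$ is $-\Ent(a_+)-\ln2$. Therefore
\begin{equation}
\label{Psid}
F(\nu)-\frac d2\ln2\le\Psi_d:=\Ent(a_+)+\sum_\tau a_\tau U_d(\mu_\tau,\tau q).
\end{equation}

Describe $\mu$ by $\bx=(x,x',z)$, where the means of $s$, $s'$ and $ss'$ are $x/\sqrt d$, $x'/\sqrt d$ and $r+z/\sqrt d$. Then
\[
\sum\frac{\mu^2}{\gamma_r}=1+\frac Qd,\qquad Q=\frac{x^2+x'^2-2rxx'+z^2}{1-r^2}.
\]
Let $\Phi_2(x,x';r)$ be the distribution function of two standard normal variables with correlation $r$. By the central limit theorem, $U_d$ tends to
\[
U(\bx,r)=-Q/2+\ln\Phi_2(x,x';r).
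\]
The convergence is locally uniform on $|r|<1$, with all derivatives. To see this, write the probability in $U_d$ as $\langle f,M^{\otimes d}f\rangle$, where $f$ is the indicator of $h\ge t$ and, in the Fourier basis,
\[
M=\begin{pmatrix}1&x'/\sqrt d\\ x/\sqrt d&r+z/\sqrt d\end{pmatrix}.
\]
This matrix has norm $1+O(1/d)$, locally uniformly for complex $\bx$ and $|r|<1$, so Vitali's theorem applies.

Let $\Psi(q,\bx_+,\bx_-)$ be the limit of $\Psi_d$. It is strictly concave in $\bx_\pm$, because $\Phi_2$ is log-concave in $(x,x')$. Together with Lemma \ref{gaussineq} below, this shows that $\Psi$ has its unique maximum $2\psi(m)-\ln2$ at $q=0$, $\bx_\pm=(m,m,0)$, with a negative definite Hessian. For large $d$, the function $\Psi_d$ is thus uniformly concave on a fixed ball around that point.

This ball contains the point where $q=0$ and $\mu_\pm$ is the law of two independent signs of mean $\theta_t$. There $\Psi_d=2S_t-\ln2=F(\nu^0)-\frac d2\ln2$. The point is critical in $q$, because $\Psi_d$ is even in $q$ when $\bx_+=\bx_-$. It is critical in $\mu_\pm$ because the letter law of $\pi^0\otimes\pi^0$ is proportional to $\mu_\pm^2$. The law $p$ is recovered from $p_\tau\propto\mu_\tau^2/\gamma_{\tau q}$. On the ball it is a uniformly Lipschitz function of $(q,\bx_\pm)$, equal to $p^0$ at the critical point. This proves the claim on the ball.

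It remains to see that $\Psi_d\le2S_t-\ln2-c$ outside the ball. Forgetting the second replica gives $U_d\le S_t-\ln2<0$. For $|q|\ge1-\eta$ we get
\[
\Psi_d\le\Ent(\eta/2)+(1-\eta/2)(S_t-\ln2),
\]
which is enough for a small fixed $\eta$, since $S_t\to\psi(m)>0$. For $|q|\le1-\eta$, large values of $\bx_\pm$ are excluded by $U_d\le-\frac12\ln(1+Q)$. On the remaining compact set we use the uniform convergence to $\Psi$.
\end{proof}

\subsection{The Gaussian inequality}

The function $\Psi$ is the one met in \cite{GL,DGZ,MSS}. At zero threshold it can be bounded by hand.

\begin{lemma}
\label{gaussineq}
For $|q|<1$ and all $\bx_\pm$, we have $\Psi(q,\bx_+,\bx_-)\le2\psi(m)-\ln2-q^2/1000$.
\end{lemma}

\begin{proof}
We use $m=\Phi'(m)/\Phi(m)$, $0.505<m<0.507$ and $\Phi(m)>0.693$. By concavity and symmetry, $U$ is maximal at $z=0$ and $x=x'$. With $\kappa=\sqrt{(1-r)/(1+r)}$, the derivative of $\Phi_2(x,x;r)$ in $x$ is $2\Phi'(x)\Phi(\kappa x)$. Put
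\[
R(r)=\frac{\Phi_2(m,m;r)}{\Phi(m)^2},\qquad T(r)=\frac{(1+r)\Phi(\kappa m)}{\Phi(m)R(r)} .
\]
Bounding $\ln\Phi_2(x,x;r)$ by its tangent at $m$ and maximizing over $x$ gives
\begin{equation}
\label{tangent}
\frac{1+r}2\,U\le-\frac{m^2}2+(1+r)\ln\Phi(m)+\frac{1+r}2\ln R(r)+\frac{m^2}2\big(T(r)-1\big)^2 .
\end{equation}
By Mehler's formula $R(r)=1+\sum_{n\ge1}c_nr^n$, with $c_n\ge0$, $c_1=m^2$ and $c_2=m^4/2$. In particular $c_1+c_2<0.291$ and $\sum c_n=1/\Phi(m)-1<0.444$. Take $q\ge0$. Since $R$ is increasing,
\[
1+m^2q\le R(q)\le1+q,\qquad1-0.444q\le R(-q)\le1 .
\]

For $r=q$ we have $1-q\le\kappa\le1$. The concavity of $\Phi$ on $[0,\infty)$ gives $1-q/2\le\Phi(\kappa m)/\Phi(m)\le1$. Hence $1-q/2\le T(q)\le1+(1-m^2)q\le1+0.745q$.

For $r=-q$ we have $\kappa\ge1$, so $T(-q)\ge1-q$. Concavity gives $\Phi(\kappa m)/\Phi(m)\le1+m^2(\kappa-1)$, and $(1-q)\kappa\le1$. Hence $T(-q)R(-q)\le1-(1-m^2)q\le R(-q)$, that is $T(-q)\le1$.

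The last terms of (\ref{tangent}) at $r=\pm q$ thus add up to at most $\frac{m^2}2(1+0.745^2)q^2\le0.2q^2$. Next,
\[
a_+R(q)+a_-R(-q)=1+\sum_{j\ge1}(c_{2j-1}+c_{2j})q^{2j}\le1+0.291q^2+0.153q^4\le e^{0.299q^2+q^4/12}.
\]
The last step follows from $e^y\ge1+y+y^2/2$ and $0.008-0.025q^2+0.0249q^4>0$. Now add (\ref{tangent}) at $r=\pm q$, and use the concavity of the logarithm and $\Ent(a_+)\le\ln2-q^2/2-q^4/12$.
\end{proof}

\section{The binary spin glass below the scale $\ln N$}
\label{short}

In this section $d$ is large and even. We return to the four letters of section \ref{cavity}, and we use the objects $\pi^0,\nu^0,p^0$ of section \ref{threshold} with $t=2$.

\subsection{One replica}

Consider a symmetric law on admissible stars. Let $\rho$ be the probability of a free star and $\alpha$ the frequency of the letter $-$. The letters $\up$ and $\dn$ each have frequency $\rho/2$, and $+$ has frequency $1-\alpha-\rho$. Given $(\alpha,\rho)$, the entropy is maximal under three conditions:
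\begin{itemize}
\item the letters $\up$ of a free star are placed uniformly;
\item a given set of $j$ positions without $+$ in a rigid star has probability proportional to $r^j$, where $r$ fixes the mean of $j$;
\item each position that carries neither $+$ nor $\up$ carries $\dn$ independently, with probability $\rho/(2\alpha+\rho)$.
\end{itemize}
Evaluating $\Sigma$ gives the expression in Eq.~(\ref{Sinf}). Thus $S_\infty$ is the maximum of $\Sigma$ over the symmetric laws on admissible stars, and $S_\infty\ge S_2$. From now on $\pi$ is a maximizer.

\begin{lemma}
\label{first}
We have $S_\infty\le S_2+e^{-\sqrt d/5}$. The density $\rho$ and the total variation distance between $\pi$ and $\pi^0$ are negligible.
\end{lemma}

\begin{proof}
Free stars alone give $\Sigma<0$, so $x=\sqrt{p(+)}$ is positive. Give the weight $x$ to the letters $+$ and $\up$, the weight $y=\sqrt\alpha$ to $-$, and the weight $z=\rho/(2x)$ to $\dn$. The mean logarithm of the weight of a letter is $-\Ent(p)/2$. With $\bar y=y+z$, Gibbs' inequality on each kind of star gives
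\[
F(\pi)\le\Ent(\rho)+(1-\rho)\ln B_r+\rho\ln B_f\le\ln(B_r+B_f),
\]
\[
B_r=\sum_{j<d/2}\binom djx^{d-j}\bar y^j,\qquad B_f=\binom d{d/2}(x\bar y)^{d/2}.
\]
The normalization $x^2+y^2+2xz=1$ implies $x\bar y\le1/2$. If $\bar y\ge x$, then $B_r+B_f\le2^{d/2}P_0(h\ge0)$. This gives $\Sigma(\pi)\le o_d(1)$, which is impossible.

So $\theta=(x-\bar y)/(x+\bar y)$ is positive, and
\[
x^2+\bar y^2=1-2z(x-\bar y)-z^2\le1-\rho\theta .
\]
We have $B_r=(x+\bar y)^dP_\theta(h\ge2)$ and $B_f=(x+\bar y)^dP_\theta(h=0)$, with $(x+\bar y)^2=2(x^2+\bar y^2)/(1+\theta^2)$. The cruder bound on $F$ gives $S_2\le\psi_0(\theta)$, so $\theta=(m+o_d(1))/\sqrt d$. Then $B_f\le B_r$, and the finer bound gives
\[
S_2\le S_\infty\le\psi_2(\theta)+\Ent(\rho)-d\rho\theta/2 .
\]
Hence $\rho\le e^{1-d\theta/2}$ and $S_\infty-S_2\le\Ent(\rho)\le e^{-\sqrt d/5}$.

A star contains an arrow with probability at most $d\rho$. Conditioning on the absence of arrows therefore changes $\pi$ and $\Sigma(\pi)$ negligibly, and it gives a law on $\{h\ge2\}$. By (\ref{one}), (\ref{margin1}) and Pinsker's inequality, this law is negligibly close to $\pi^0$.
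\end{proof}

\subsection{Two replicas}

The arrows are rare, but an exact formula requires an exact second moment bound that includes them.

\begin{proposition}
\label{second}
Every pair law $\nu$ of $\pi$ satisfies $F(\nu)\le F(\nu^*)$.
\end{proposition}

\begin{proof}
If $\rho=0$ this follows from Proposition \ref{base}. Assume $\rho>0$ and $F(\nu)\ge F(\nu^*)$. Let $p$ and $p^*$ be the letter laws of $\nu$ and $\nu^*$. Call a pair letter {\em plain} if it contains no arrow. There are eight plain letters, and $p^0=1/8+o_d(1)$ on each. Below, $\epsilon$ stands for negligible quantities.

{\em Step 1: localization.} Condition $\nu$ on the absence of arrows. Then restore the symmetry by adding a negligible mass of pair stars with one letter $(\tau,s,-s)$ and $d-1$ letters $(\tau,+,+)$. These operations change $\nu$ and $F(\nu)$ negligibly, and $F(\nu^*)-F(\nu^0)$ is negligible. By Proposition \ref{base}, $|p-p^0|$ is negligible. So is $|p^*-p^0|$.

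{\em Step 2: erasing the incoming arrows.} The marginals are fixed, so
\[
F(\nu)-F(\nu^*)=-D(\nu\|\nu^*)+\tfrac d2D(p\|p^*).
\]
A hat will denote the replacement of every $\dn$ by $-$. Under $\nu^*$, given the hatted pair star, the original letters are independent, and the law of each depends only on its hatted letter. The chain rule and convexity give
\[
D(\nu\|\nu^*)\ge D(\hat\nu\|\hat\nu^*)+d\,[D(p\|p^*)-D(\hat p\|\hat p^*)].
\]
Therefore
\begin{equation}
\label{step2}
F(\nu)-F(\nu^*)\le-D(\hat\nu\|\hat\nu^*)+d\,\big[D(\hat p\|\hat p^*)-\tfrac12D(p\|p^*)\big].
\end{equation}
We expand the bracket letter by letter, using $\kl(a,b)=a\ln(a/b)-a+b$. This function satisfies $\kl(a,b)\ge(a-b)^2/(2\max\{a,b\})$ and, for $r>0$,
\begin{equation}
\label{klid}
\kl(a,b)=\kl(a,br)+a\ln r-b(r-1).
\end{equation}

{\em Step 3: letters with arrows.} The mirror exchanges the letters whose arrows are all $\up$ with those whose arrows are all $\dn$. It also exchanges $(\tau,\up,\dn)$ with $(\tau,\dn,\up)$, whose common frequency we call $\xi$. On the letters containing $\up$ and no $\dn$, the laws $\hat p$ and $p$ agree, except at $(\tau,\up,-)$ and $(\tau,-,\up)$. There $\hat p$ takes values $\zeta_1,\zeta_2$ that exceed $p$ by $\xi$. So the letters with arrows contribute to the bracket the sum over $\tau$ of
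\[
\sum_{j=1,2}\big[\kl(\zeta_j,\zeta^*)-\kl(\zeta_j-\xi,\zeta^*-\xi^*)\big]-\kl(\xi,\xi^*),
\]
where $\xi^*=\rho^2/8$ and $\zeta^*=\rho(2\alpha+\rho)/8$. Put $r_j=\zeta_j/\zeta^*$. By (\ref{klid}) the $j$-th term is at most $\xi\ln r_j-\xi^*(r_j-1)$. Applying (\ref{klid}) also to the last term, with $r=r_1r_2$, we bound the whole expression by
\[
\xi^*(r_1-1)(r_2-1)-\kl(\xi,\xi^*r_1r_2).
\]
(If some $r_j$ vanishes, then so does $\xi$, and the bound follows by continuity.)

Let $\Lambda_1$ be the Euclidean norm of $\hat p-\hat p^*$ on the letters containing $\up$. Let $\Lambda_2$ be the norm of the two numbers $\xi-\xi^*r_1r_2$, and put $\Lambda^2=\Lambda_1^2+\Lambda_2^2$. We have $\xi^*\le C\zeta^{*2}$, and all the frequencies involved are at most $\rho/2$. The contribution of the letters with arrows is thus at most $C\Lambda_1^2-\Lambda_2^2/\rho$. Moreover $|p-p^*|\le C\Lambda$ on each of these letters. Finally, data processing gives
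\begin{equation}
\label{rare}
D(\hat\nu\|\hat\nu^*)\ge D(\hat p\|\hat p^*)\ge\Lambda_1^2/\rho .
\end{equation}

{\em Step 4: plain letters.} Restrict $p-p^*$ to the plain letters and subtract its mean. This gives a mirror-invariant vector $\Delta$ of zero sum and negligible norm. On the plain letters, both $p-p^*$ and $\hat p-\hat p^*$ equal $\Delta+O(\Lambda)$. Their contribution to the bracket is
\[
\tfrac14\sum\Delta^2/p^0+O(\epsilon|\Delta|^2+|\Delta|\Lambda+\Lambda^2).
\]

Let $\mathbf n$ be the vector of the frequencies of the plain letters in a hatted pair star. Let $\Gamma$ be its covariance under $\nu^0$, acting on vectors of zero sum. Then $\Gamma\ge c/d$. Indeed $\tau$ is uniform, and given $\tau$ the vector $(h,h',\sum_is_is_i')/\sqrt d$ converges in law to a vector with a density on $\mathbb R^3$. Put $\lambda=\Gamma^{-1}\Delta$, so that $|\lambda|\le Cd|\Delta|$.

On its support, $\ln\nu^0$ is a constant plus half the sum of $\ln p^0$ over the letters. For a law $\nu'$ on this support with letter law $p'$, it follows that
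\[
F(\nu')-F(\nu^0)=-D(\nu'\|\nu^0)+\tfrac d2D(p'\|p^0).
\]
Take $\nu'=\nu^0\,[1+\beta\lambda\cdot(\mathbf n-p^0)]$, whose letter law $p^0+\beta\Delta$ is symmetric, and let $\beta\to0$. Proposition \ref{base} yields
\begin{equation}
\label{hess}
\tfrac12\lambda\cdot\Delta\ge\tfrac d4\sum\Delta^2/p^0+c|\Delta|^2 .
\end{equation}
Now use $\lambda\cdot\mathbf n$ as a test function in the variational formula for the relative entropy. The norm of $\lambda$ is negligible, and the covariance of $\mathbf n$ under $\hat\nu^*$ differs negligibly from its covariance under $\nu^0$. We get
\begin{equation}
\label{plain}
D(\hat\nu\|\hat\nu^*)\ge\lambda\cdot(\hat p-\hat p^*)-\ln\E_{\hat\nu^*}e^{\lambda\cdot(\mathbf n-\hat p^*)}\ge\tfrac12\lambda\cdot\Delta-\epsilon|\Delta|^2-Cd|\Delta|\Lambda .
\end{equation}

{\em Step 5: conclusion.} Combine (\ref{rare}) and (\ref{plain}) with weights $\sqrt\rho$ and $1-\sqrt\rho$, insert the result in (\ref{step2}), and use (\ref{hess}). This gives
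\[
F(\nu)-F(\nu^*)\le-(c-\epsilon)|\Delta|^2+Cd(|\Delta|\Lambda+\Lambda^2)-\Lambda^2/\sqrt\rho .
\]
The right-hand side is nonpositive, because $\rho$ is negligible.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

The upper bound follows from Lemma \ref{cert}(a), from (\ref{upper}), and from the monotonicity of $\cN_k$ in $k$.

For the lower bound we must first pass from labellings to configurations. Fix stars with empirical law $\pi_N$, and match the half-edges at random subject to the mirror. Following a letter $\dn$ backwards leads to a uniformly chosen free vertex. The mean number of letters $\dn$ at such a vertex is $\frac d2\rho/(2\alpha+\rho)+o(1)<1/2$. The expected number of $n$-exceptional vertices is therefore at most $2^{1-n}dN+o(N)$. With probability at least $1/2$ there are at most $2^{3-n}dN$ of them.

Apply Lemma \ref{lower} with this property, using Proposition \ref{second}. By Lemma \ref{cert}(c), a labelling with this property is determined by $\s$, by its exceptional set, and by its letters on that set. For $n$ large, each configuration thus has at most $e^{\eps N/2}$ such labellings. We obtain $e^{N(S_\infty-\eps/2)-o(N)}$ distinct configurations. By Lemmas \ref{cert}(b) and \ref{sparse}, each of them satisfies, in the original system $(G,J)$,
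\begin{equation}
\label{almost}
W(A)\ge-C_d\frac{|A|}{\ln N}-C_dN^{2/3}\qquad\text{for }|A|\le N^{0.9}.
\end{equation}

These configurations need not be stable, but they can be repaired. Let $k=\lfloor\ln N/(2C_d)\rfloor$. Starting from one of them, flip sets of at most $k$ spins as long as this lowers the energy. Each move lowers it by at least $2$. After $j$ moves, the set $A$ of spins that differ from the starting point has $|A|\le kj$ and $W(A)\le-j$. As long as $kj\le N^{0.9}$, (\ref{almost}) gives $j\le j/2+C_dN^{2/3}$. So the descent stops after at most $2C_dN^{2/3}$ moves, at a $k$-stable configuration within distance $o(N)$. Only $e^{o(N)}$ starting points can lead to the same endpoint. This proves the lower bound for this $k$, and hence for every smaller one. The estimate of $S_\infty$ is in Lemma \ref{first}. \qed

\section{The binary spin glass above the scale $\ln N$}
\label{long}

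We now prove Theorem \ref{T2} and Corollary \ref{cor}.

\subsection{Valleys with extensive barriers}

Apply Lemma \ref{lower} and Proposition \ref{base} with $t=3$. A configuration has only one labelling by signs, so we obtain $e^{NS_3-o(N)}$ configurations with $h_v\ge3$ at all but $O(N^{2/3})$ vertices. By Lemma \ref{sparse} there is $\delta>0$ such that $e(A)\le\frac54|A|$ for $|A|\le\delta N$. By (\ref{W}), each of these configurations satisfies
\begin{equation}
\label{well}
W(A)\ge|A|/2-C_dN^{2/3}\qquad\text{for }|A|\le\delta N .
\end{equation}
Minimize the energy in the Hamming ball of radius $\delta N$ around such a configuration. By (\ref{well}) the minimizer is at distance $O(N^{2/3})$ from the center, and the energy on the boundary of the ball is higher by at least $\delta N-o(N)$. The minimizer is thus $(\delta N/2)$-stable, and its barrier exceeds $\delta N/2$.

If two centers are within distance $\delta N$, apply (\ref{well}) to the one of higher energy. This shows that they are within distance $2C_dN^{2/3}$. A maximal family of centers at mutual distance larger than $\delta N$ therefore still has $e^{NS_3-o(N)}$ elements. This proves the lower bounds, with $\delta_d=\delta/2$.

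\subsection{Weak spins are sparse}

Call a vertex {\em weak} if $h_v\le2$. Let $L$ be the set of weak vertices, and $e_+(L)$ the number of satisfied edges inside it. A {\em bicycle} is a set of at most $6\ln N$ weak vertices on which the satisfied edges form a connected graph with more edges than vertices. It is {\em clean} if it spans no unsatisfied edge.

Flip a clean bicycle one spin at a time, keeping the flipped set connected. By (\ref{W}) we have $W\le2$ throughout, and $W\le-2$ at the end. So a configuration that is $(6\ln N)$-stable, or whose barrier exceeds $4$, has no clean bicycle. It also has $h_v\ge0$ everywhere.

\begin{lemma}
\label{bic}
W.h.p. every assignment of signs to the edges of $G$ that has no clean bicycle satisfies $e_+(L)\le2|L|+o(N)$.
\end{lemma}

\begin{proof}
First, a set $L'\subset L$ with $e_+(L')>2|L'|$ contains a bicycle. Indeed its satisfied edges contain a subgraph of minimum degree $3$. Explore this subgraph breadth first, to depth $r=\lceil\log_2N\rceil+1$. If at most one edge outside the exploration tree were met, the sizes of the generations would obey $n_1\ge3$ and $n_{i+1}\ge2n_i-2$, which gives $n_r>N$. So two such edges are met. Together with the tree paths to their endpoints, they form a bicycle with at most $4r+1\le6\ln N$ vertices.

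Let $T=\lceil N/\sqrt{\ln N}\,\rceil$. Suppose that $e_+(L)>2|L|+dT$ and that no bicycle is clean. Repeat $T$ times the following step: take the first bicycle of the remaining set in some fixed order, choose an unsatisfied edge inside it, and delete the smaller endpoint of that edge. This produces $T$ distinct unsatisfied edges.

Now fix the signs of the half-edges, in one of $2^{dN}$ ways. Condition on the matching respecting these signs, and on its satisfied edges. The unsatisfied half-edges are then matched uniformly. Each bicycle of the procedure is determined by the previous choices, so there are at most $(6d\ln N)^{2T}$ possible sequences of edges. Each sequence is present with probability at most $1/T!$. Since $2^{dN}(6d\ln N)^{2T}/T!\to0$, the lemma follows.
\end{proof}

When $d$ is odd, the same conclusion holds for $3$-stable configurations. A weak vertex then has $h_v=1$, and a path of two satisfied edges in $L$ has $W=-1$ unless it lies in a triangle. Hence $e_+(L)\le|L|/2+o(N)$.

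\subsection{The upper bound}

It remains to count the configurations with $h_v\ge0$ everywhere and $e_+(L)\le2|L|+o(N)$. Give an unsatisfied half-edge the letter $-$. Give a satisfied one the letter $(\omega,\omega')$, where $\omega$ and $\omega'$ indicate whether its own vertex and the opposite vertex are weak. By (\ref{upper}) it suffices to bound $\Sigma(\pi)$ for the symmetric laws with $h\ge0$ and $p(1,1)\le4\lambda/d$, where $\lambda$ is the probability of a weak vertex.

Let $\pi'$ be the law of the signs in a star. These signs determine $\omega$. Let $p_+\ge1/2$ be the frequency of satisfied half-edges, and let $I$ be the mutual information of $\omega$ and $\omega'$ on a satisfied half-edge. Subadditivity of the entropy and the symmetry of $\pi$ give
\[
\Sigma(\pi)\le\Sigma(\pi')-\tfrac d2\,p_+I .
\]
Apply the computation leading to (\ref{one}) separately to the weak stars and to the others. For some $\theta$ we get
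\[
\Sigma(\pi')\le\Ent(\lambda)+(1-\lambda)\psi_3(\theta)+\lambda\ln\big[2P_\theta(0\le h\le2)\big]\le\Ent(\lambda)+S_3 ,
\]
since the last probability is $O(d^{-1/2})$ uniformly in $\theta$.

If $\lambda<100/d$, then $\Ent(\lambda)\le15\ln^2d/d$ for large $d$. Suppose that $\lambda\ge100/d$. On a satisfied half-edge, each of the events $\omega=1$ and $\omega'=1$ has probability at least $\lambda/2$. Their intersection has probability at most $8\lambda/d\le\frac13(\lambda/2)^2$. So $I\ge\kl(\frac13,1)\lambda^2/4\ge0.3\,\lambda^2/4$, and
\[
\Sigma(\pi)-S_3\le\lambda\ln d-d\lambda^2/60\le15\ln^2d/d .
\]
This completes the proof of Theorem \ref{T2}. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
For even $d$ and $\theta=(m+o_d(1))/\sqrt d$, the local limit theorem gives
\[
\psi_2(\theta)-\psi_3(\theta)=\ln\Big(1+\frac{P_\theta(h=2)}{P_\theta(h\ge3)}\Big)=\frac{2m+o_d(1)}{\sqrt d}.
\]
The difference $S_2-S_3$ lies between the values of this expression at $\theta_3$ and $\theta_2$. The error terms in Theorems \ref{T1} and \ref{T2} are of smaller order. In particular, $\cM_4$ is exponentially smaller than $\cN_k$ for $k\le c_d\ln N$. This remains true after multiplying $\cM_4$ by the volume of a Hamming ball of radius $c_dN$, if $c_d$ is small enough.
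\end{proof}

\section{The Gaussian spin glass}
\label{gauss}

With continuous couplings, a small deformation removes the marginal directions. We use this to prove Theorem \ref{T3}, in which only the first inequality is in question.

For fixed $\s$, the vector $s=(s_e)$ has the standard Gaussian law $\gamma$. Thus $\E_J\cN_k=2^N\gamma(K_k)$, where $K_k$ is the cone of vectors with $W(A)\ge0$ for all $|A|\le k$. Fix a small $\eta>0$, and put $L=\lceil1/\eta\rceil$ and $k=Ld^{L+1}$. By Lemma \ref{sparse} there is $\delta\le1/2$ such that w.h.p. $e(A)\le(1+\eta)|A|$ whenever $|A|\le\delta N$.

Take such a set $A$, and give its edges the weights $|s_e|$. The edge sets with at most one cycle per component form a matroid, in which any set of $n$ edges of $A$ has rank at least $n/(1+\eta)$. The greedy algorithm therefore finds an independent set that misses at most a fraction $\eta$ of the total weight. Remove the lightest edge of each of its cycles longer than $L$. In each remaining component, sort the edges off the cycle by their distance, modulo $L$, to the cycle or to a root. Remove the lightest class.

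This cuts $A$ into pieces of at most $k$ vertices. The edges between different pieces carry at most a fraction $3\eta$ of the weight. For $s\in K_k$ each piece has $W\ge0$, so
\begin{equation}
\label{chop}
W(A)\ge-6\eta\sum_{e\subset A}|s_e|\ge-\sum_{v\in A}f_v,\qquad f_v=3\eta\sum_{e\ni v}|s_e| .
\end{equation}

W.h.p. the Laplacian $\mathcal L$ of $G$ has a spectral gap at least $\kappa=\kappa(d)>0$ \cite{Friedman}. In particular $|\partial A|\ge\kappa|A|/2$. Let $\bar f$ be the mean of $f$, solve $\mathcal L\phi=f-\bar f$, and define
\[
\Theta(s)_{vw}=s_{vw}+|\phi_v-\phi_w|+2\bar f/\kappa .
\]
The flux of $\nabla\phi$ out of $A$ is $\sum_{v\in A}(f_v-\bar f)$. Passing from $s$ to $\Theta(s)$ thus increases $W(A)$ by at least $\sum_{v\in A}f_v$. By (\ref{chop}), $\Theta$ maps $K_k$ into $K_{\delta N}$.

The map $\Theta-\mathrm{Id}$ vanishes at $0$ and is $C_d\eta$-Lipschitz for the Euclidean norm. So $\Theta$ is injective, its Jacobian is at least $(1-C_d\eta)^{dN/2}$, and $|\Theta(s)|\le(1+C_d\eta)|s|$. Since $K_k$ is a cone, a change of variables gives
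\[
\gamma(K_{\delta N})\ge\gamma(\Theta K_k)\ge\Big(\frac{1-C_d\eta}{1+C_d\eta}\Big)^{dN/2}\gamma(K_k).
\]
Taking $\eta$ small proves Theorem \ref{T3}. \qed

\section{Conclusion}

For the binary spin glass of large even connectivity, we have computed the limit of the complexity of $k$-stable configurations. We have shown that it counts the local ground states only if these are defined by flips shorter than the loops of the lattice. Longer flips, or barriers larger than $4$, select an exponentially smaller family. As $d\to\infty$ both complexities tend to $0.1992$, the maximum of the one spin flip curve of the SK model. In \cite{MP} that curve is compared with the lower curve given by one step of replica symmetry breaking. No diverging choice of $f(N)\le\delta_dN$ brings the total count down to the latter.

Several points remain open. Above the scale $\ln N$ we know the complexity only up to $O(\ln^2d/d)$, and we have not located the transition between $c_d\ln N$ and $6\ln N$. We have not treated the dependence on the energy, nor small connectivities for binary couplings. Our statement about pure states concerns energy barriers, and we have not counted the solutions of the cavity equations at positive temperature. Finally, Theorem \ref{T3} concerns the average over the couplings. It would be interesting to prove that the Gaussian spin glass has no drop in its quenched complexity either.

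\end{document}
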